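\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{cite}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\tr}{tr}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
An Exchange Argument for Equal Peaks in\\ Minimax Mobile Sensor Scheduling
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A mobile sensor repeats a fixed tour of unstable, detectable linear targets and chooses its dwelling times to minimize the largest weighted norm of their error covariances. Pinto, Andersson, Hendrickx and Cassandras found that an optimal choice makes all the peak uncertainties equal. We give a short, self-contained proof, which moves time between two consecutive visits and needs neither a steady-state covariance nor its derivatives. The proof applies to continuous increasing weights and every strictly monotone norm, such as the trace, and to every monotone norm if the sensor measures the whole state. An example shows that some condition of this kind is necessary. Separately, we show that for any monotone norm the peaks can differ only if the tour performs as well as observing every target at all times.
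\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}
A vehicle that monitors several sites, such as the fronts of a wildfire, must divide its time among them: while it measures one site, its knowledge of the others deteriorates. Pinto, Andersson, Hendrickx and Cassandras \cite{pinto2021minimax} studied this persistent monitoring problem on a network, with a Kalman-Bucy filter at each target and the worst long-run uncertainty as the cost. Their main result \cite[Prop.~4]{pinto2021minimax} is that, for any fixed visiting sequence, optimal dwelling times equalize the peak uncertainties. Results of this type are familiar in minimax resource allocation \cite{luss1999equitable}, and Wu et al.\ \cite[Prop.~1]{wu2019maxmin} obtained one for sensors that share a communication channel. In the latter work, each cost depends on a single allocated rate. Here it depends on the lengths and the spacing of all the visits to a target.

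The proof in \cite{pinto2021minimax} shortens a visit to a target with a low peak. This shortens the period and shifts the observations of every other target. To control the effect, that proof passes to the periodic solution of the Riccati equation, invokes a lemma on the sign of its time derivative, locates its peaks, and differentiates them with respect to each observation and waiting time by means of Lyapunov equations. The proof of the sign lemma is omitted, with a reference to \cite{lawson2006symplectic}. The extended version \cite{pinto2023minimax} takes the same route and places the sign lemma and the derivatives in appendices. We know of no proof that proceeds differently.

In this paper we \emph{hand the time taken from one visit to an adjacent visit}. The period and all other visits then stay exactly where they were. One target loses a few measurements, one gains a few, and the rest see no change. A single comparison inequality handles both the loss and the gain, and repeating the exchange spreads any slack along the whole tour. The sign lemma, the location of the peaks, their derivatives and even the periodic solution become unnecessary.

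The idea of taking time from a target with a low peak comes from \cite{pinto2021minimax}. Comparing two Riccati solutions through a linear equation for their difference is classical \cite[Ch.~4]{aboukandil2003matrix}, and the fact that more observation cannot increase the covariance appears in this setting in \cite[Lemma~1]{pinto2022multi}. Our contribution is to reduce the theorem to such comparisons, and to clarify what it requires of the norm.

Section \ref{sec:formulation} states the model and the assumptions. Section \ref{sec:optimal} contains the entire proof, for strictly monotone norms or full-state measurements. Section \ref{sec:norms}, on which that proof does not depend, treats the remaining monotone norms, for which the statement in \cite{pinto2021minimax} can fail. Section \ref{sec:conclusion} concludes.

\section{PROBLEM FORMULATION}
\label{sec:formulation}
We use the model of \cite{pinto2021minimax}. The targets $1,\dots,M$ are the nodes of a graph, and traveling from $i$ to $j$ takes time $d_{i,j}$. The state of target $i$, and the measurement available while the agent dwells there, satisfy
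\begin{equation}
    \dot\phi_i=A_i\phi_i+B_iu_i+w_i,\qquad z_i=H_i\phi_i+v_i.
\end{equation}
The inputs $u_i$ are known, and $w_i$, $v_i$ are independent Gaussian white noises with intensities $Q_i$ and $R_i\succ0$. Let $\eta_i(t)$ be $1$ while the agent dwells at $i$ and $0$ otherwise, and put $G_i=H_i'R_i^{-1}H_i$. The smallest possible error covariance is that of the Kalman-Bucy filter, which solves
\begin{equation}
    \label{eq:riccati}
    \dot\Omega_i=A_i\Omega_i+\Omega_iA_i'+Q_i-\eta_i\Omega_iG_i\Omega_i.
\end{equation}
The initial values $\Omega_i(0)\succeq0$ are arbitrary but fixed. The peak uncertainty of target $i$ and the overall cost are
\begin{equation}
    \label{eq:cost}
    J_i=\limsup_{t\to\infty}g_i(\norm{\Omega_i(t)}),\qquad J=\max_iJ_i,
\end{equation}
where $\norm{\cdot}$ is a norm on symmetric matrices and each weight $g_i$ is strictly increasing and unbounded, with $g_i(0)=0$.

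\subsection{Periodic Policies}
The agent repeats a visiting sequence $\mathcal{Y}=[y_1,\dots,y_N]$ in which every target appears at least once. It chooses an \emph{allocation} $\mathcal{T}=[t_1,\dots,t_N]$ of dwelling times $t_k\ge0$. With $y_{N+1}=y_1$, the period is
\begin{equation*}
    T=\sum_{k=1}^N\left(t_k+d_{y_k,y_{k+1}}\right)>0.
\end{equation*}
The first two assumptions are those stated in \cite{pinto2021minimax}.

\begin{assumption}
    \label{as:detectable}
    Each pair $(A_i,H_i)$ is detectable.
\end{assumption}

\begin{assumption}
    \label{as:unstable}
    Each $A_i$ has an eigenvalue with nonnegative real part, and $Q_i\succ0$.
\end{assumption}

The proof in \cite{pinto2021minimax} also uses that the weighted norm is continuous and strictly increasing. We make this explicit in two parts.

\begin{assumption}
    \label{as:monotone}
    Each $g_i$ is continuous, and the norm is monotone: $0\preceq Y\preceq X$ implies $\norm{Y}\le\norm{X}$.
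\end{assumption}

\begin{assumption}
    \label{as:strict}
    Either the norm is strictly monotone, meaning that $0\preceq Y\preceq X$ and $Y\ne X$ imply $\norm{Y}<\norm{X}$, or $G_i\succ0$ for all $i$.
\end{assumption}

Assumptions \ref{as:detectable}--\ref{as:monotone} are in force throughout. Assumption \ref{as:strict} is named where it is used.

\begin{remark}
    The trace and the Frobenius norm are strictly monotone, so for them Assumption \ref{as:strict} places no restriction on the targets. Section \ref{sec:norms} shows that this assumption cannot simply be deleted. Continuity matters as well: if $g_i(x)=x+4\lceil x\rceil+2i$ for $x>0$, then $g_1$ and $g_2$ map $(0,\infty)$ to sets at positive distance, and no allocation has $J_1=J_2<\infty$.
\end{remark}

\section{PROPERTIES OF AN OPTIMAL POLICY}
\label{sec:optimal}
\subsection{A Single Target Under Two Observation Patterns}
In this subsection we fix a target, drop its index, and fix the period $T$. A \emph{pattern} is a $T$-periodic function $\eta$ with values in $\{0,1\}$ and finitely many switches per period. We write $\Omega^\eta$ for the corresponding solution of \eqref{eq:riccati} and set
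\begin{equation*}
    p(\eta)=\limsup_{t\to\infty}\norm{\Omega^\eta(t)}.
\end{equation*}
The peak uncertainty is then $g(p(\eta))$, with $g(\infty)=\infty$. Intervals are understood to have positive length.

We begin with the standard criterion for a finite peak, proved here for completeness.

\begin{lemma}
    \label{lem:finite}
    $\Omega^\eta$ is bounded if and only if $\eta=1$ on some interval.
\end{lemma}
\begin{proof}
    Take $v\ne0$ with $v^*A=\lambda v^*$ and $\operatorname{Re}\lambda\ge0$. If the target is never observed, then $\frac{d}{dt}v^*\Omega v\ge v^*Qv>0$, so $\Omega$ is unbounded.

    Now let $\eta=1$ on $[a,a+h]$, where $0<h\le T$. It suffices to exhibit one estimator with bounded error covariance, and we may take $u=0$. Put $s_n=a+nT$ and
    \begin{equation*}
        W=\int_0^he^{A's}H'He^{As}ds,\quad \zeta_n=\int_0^he^{A's}H'z(s_n+s)ds.
    \end{equation*}
    Then $\phi(s_{n+1})=e^{AT}\phi(s_n)+\omega_n$ and $\zeta_n=W\phi(s_n)+\nu_n$, with i.i.d.\ Gaussian pairs $(\omega_n,\nu_n)$. The kernel of $W$ is the unobservable subspace of $(A,H)$, on which $A$ is stable. Hence $(e^{AT},W)$ is detectable in discrete time, and $e^{AT}-KW$ has spectral radius less than one for some $K$. The observer $x_{n+1}=e^{AT}x_n+K(\zeta_n-Wx_n)$ therefore estimates $\phi(s_n)$ from past data with bounded error covariance. The same is true of the estimate $e^{A(t-s_n)}x_n$ of $\phi(t)$ for $s_n\le t<s_{n+1}$.
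\end{proof}

Our only other tool compares one covariance with a multiple of another.

\begin{lemma}
    \label{lem:compare}
    Let $X$ and $Y$ solve \eqref{eq:riccati} for patterns $\eta$ and $\tilde\eta$, with $X$ bounded. For $\rho\in[1,2]$, let $\Phi$ be the transition matrix of $F=A-\rho\tilde\eta XG$, and put
    \begin{equation*}
        D=\rho X-Y,\qquad S=(\rho-1)Q+\rho(\rho\tilde\eta-\eta)XGX.
    \end{equation*}
    If $D(s)\succeq0$ and $t\ge s$, then
    \begin{equation}
        \label{eq:compare}
        D(t)\succeq\int_s^t\Phi(t,r)S(r)\Phi(t,r)'\,dr.
    \end{equation}
    Moreover, there is $c>0$, independent of $\rho$ and $\tilde\eta$, such that
    \begin{equation}
        \label{eq:transition}
        cI\preceq\Phi(t,r)\Phi(t,r)'\preceq c^{-1}I\quad\text{for }0\le t-r\le2T.
    \end{equation}
\end{lemma}
\begin{proof}
    Substituting $Y=\rho X-D$ in \eqref{eq:riccati} gives
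    \begin{equation*}
        \dot D=FD+DF'+S+\tilde\eta DGD.
    \end{equation*}
    Since $DGD\succeq0$, variation of constants yields \eqref{eq:compare}. Since $X$ is bounded, the operator norm of $F$ has a bound $\kappa$ independent of $\rho$ and $\tilde\eta$. Gronwall's inequality, applied to $\Phi$ and its inverse, gives \eqref{eq:transition} with $c=e^{-4\kappa T}$.
\end{proof}

We apply the lemma twice, to $X=\Omega^\eta$ and $Y=\Omega^{\tilde\eta}$, so that $D(0)=(\rho-1)\Omega(0)\succeq0$. Let $\alpha>0$ be the smallest eigenvalue of $Q$. The choice $\rho>1$ shows that losing a little observation time does little harm.

\begin{proposition}
    \label{prop:lose}
    Let $p(\eta)<\infty$ and $\rho\in(1,2]$. There is $\epsilon>0$ such that $p(\tilde\eta)\le\rho\,p(\eta)$ whenever the set $\{\tilde\eta<\eta\}$ has length at most $\epsilon$ per period.
\end{proposition}
\begin{proof}
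    Choose $\beta>0$ with $XGX\preceq\beta I$ at all times. Then $S\succeq(\rho-1)\alpha I$ where $\tilde\eta\ge\eta$, and $S\succeq(\rho-1)\alpha I-2\beta I$ elsewhere. For $T\le t-s\le2T$, the integral in \eqref{eq:compare} is thus at least
    \begin{equation*}
        \left((\rho-1)\alpha cT-4\beta\epsilon/c\right)I,
    \end{equation*}
    which is positive semidefinite for small $\epsilon$. In that case $D(s)\succeq0$ implies $D(t)\succeq0$. Any $[0,t]$ with $t\ge T$ splits into intervals with lengths in $[T,2T]$, so $Y(t)\preceq\rho X(t)$ for all $t\ge T$. Taking norms proves the claim.
\end{proof}

The choice $\rho=1$ shows that gaining observation time strictly helps.

\begin{proposition}
    \label{prop:gain}
    Let $p(\eta)<\infty$ and $\tilde\eta\ge\eta$. Then $\Omega^{\tilde\eta}\preceq\Omega^\eta$. If $\tilde\eta>\eta$ on some interval and Assumption \ref{as:strict} holds, then $p(\tilde\eta)<p(\eta)$.
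\end{proposition}
\begin{proof}
    Now $S=(\tilde\eta-\eta)XGX\succeq0$, so \eqref{eq:compare} gives $D=X-Y\succeq0$. For strictness, note first that
    \begin{equation*}
        \dot X=FX+XF'+Q+(2\tilde\eta-\eta)XGX.
    \end{equation*}
    Variation of constants on $[t-T,t]$ and \eqref{eq:transition} give
    \begin{equation}
        \label{eq:lower}
        X(t)\succeq\alpha cT\,I\quad\text{for }t\ge T.
    \end{equation}
    Hence, for $t\ge2T$ and $r\in[t-T,t]$, the singular values of $\Phi(t,r)X(r)$ are at least $\sigma=\alpha c^{3/2}T$. Let $\epsilon>0$ be the length of $\{\tilde\eta>\eta\}$ per period. By \eqref{eq:compare} with $s=t-T$,
    \begin{equation}
        \label{eq:gap}
        \tr D(t)\ge\epsilon\sigma^2\tr G,\qquad D(t)\succeq\epsilon\sigma^2\lambda_{\min}(G)I
    \end{equation}
    for all $t\ge2T$. Here $G\ne0$, since $(A,H)$ is detectable and $A$ is not stable.

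    Choose times tending to infinity along which $\norm{Y}\to p(\tilde\eta)$ and the bounded pair $(X,Y)$ converges, say to $(X_*,Y_*)$. Then $Y_*\preceq X_*$, and \eqref{eq:gap} gives $Y_*\ne X_*$. If $G\succ0$, it gives $Y_*\prec X_*$, so $Y_*\preceq\theta X_*$ for some $\theta\in(0,1)$. In either case of Assumption \ref{as:strict}, $p(\tilde\eta)=\norm{Y_*}<\norm{X_*}\le p(\eta)$.
\end{proof}

\subsection{Necessary Condition for Optimality}
We can now prove the main result, which is \cite[Prop.~4]{pinto2021minimax}. A visit with time to spare can share it with a neighbor, after which both have time to spare. At an optimum, therefore, no visit can have any.

\begin{proposition}
    \label{prop:main}
    Let Assumptions \ref{as:detectable}--\ref{as:strict} hold and fix $\mathcal{Y}$. Every allocation $\mathcal{T}$ that minimizes $J$ satisfies
    \begin{equation*}
        J_1=J_2=\dots=J_M.
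    \end{equation*}
\end{proposition}
\begin{proof}
    By Lemma \ref{lem:finite}, the minimum $J^*$ is finite, and an optimal allocation gives every target a visit of positive duration. Call visit $k$ \emph{slack} if $t_k>0$ and $J_{y_k}<J^*$. If the claim fails, some optimal allocation has a slack visit. Choose an optimal allocation with as many slack visits as possible. Some target attains $J^*$, so not all visits are slack. Hence there are $k,l\in\{1,\dots,N\}$ with $|k-l|=1$ such that $k$ is slack and $l$ is not.

    For $0<\epsilon<t_k$, replace
    \begin{equation}
        \label{eq:exchange}
        (t_k,\,t_l)\quad\text{by}\quad(t_k-\epsilon,\,t_l+\epsilon).
    \end{equation}
    This shifts the trip between the two visits by $\epsilon$ and moves nothing else. The period is unchanged, visit $k$ loses an interval of length $\epsilon$ at one end, and visit $l$ gains one.

    By Prop.~\ref{prop:lose} and the continuity of $g_{y_k}$, we still have $J_{y_k}<J^*$ if $\epsilon$ is small. If $y_l\ne y_k$, then $J_{y_l}$ strictly decreases by Prop.~\ref{prop:gain}. Thus $J_{y_l}<J^*$ whether or not $y_l=y_k$. All other targets keep their patterns. The new allocation is therefore optimal, its previously slack visits are still slack, and visit $l$ has become slack. This contradicts our choice.
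\end{proof}

\begin{remark}
    The exchange \eqref{eq:exchange} preserves $T$, so the same proof applies when the period is prescribed and exceeds the total travel time. Also, instability was used only to ensure that $G_i\ne0$ and that every target is observed. If stable targets with $H_i\ne0$ are admitted, the proof still shows that no visit is slack, so every target that is actually observed has $J_i=J^*$. This is the form of the result in \cite[Prop.~3]{pinto2023minimax}, here under Assumptions \ref{as:monotone} and \ref{as:strict}.
\end{remark}

\section{GENERAL MONOTONE NORMS}
\label{sec:norms}
The statements in \cite{pinto2021minimax,pinto2023minimax} allow any norm. We show that they can fail for the spectral norm, even with observable targets, and then that for monotone norms there is only one way for them to fail.

\subsection{An Optimal Allocation with Unequal Peaks}
Take the spectral norm, $g_i(x)=x$, $\mathcal{Y}=[1,2]$, $d_{1,2}=d_{2,1}=0.1$, $R_i=0.01$ and $\Omega_i(0)=I$. Let $A_2=H_2=Q_2=1$ and
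\begin{equation*}
    A_1=\begin{bmatrix}1&1\\0&-1\end{bmatrix},\quad
    Q_1=\begin{bmatrix}1&-1\\-1&2\end{bmatrix},\quad
    H_1=\begin{bmatrix}1&0\end{bmatrix}.
\end{equation*}
Both targets are observable, and Assumptions \ref{as:detectable}--\ref{as:monotone} hold. Substitution in \eqref{eq:riccati} shows that $\Omega_1=\operatorname{diag}(x_1,1)$ and $\Omega_2=x_2$, where
\begin{equation*}
    \dot x_i=2x_i+1-100\,\eta_ix_i^2.
\end{equation*}
In particular, every allocation has $J\ge J_1\ge1$.

Consider $\mathcal{T}=[0.1,0.1]$. During a visit, $\frac{d}{dt}(1/x_i)\ge76$ as long as $x_i\ge1/4$, so each visit ends with $x_i\le1/4$. During the following $0.3$ time units without observation, $x_i\le\frac34e^{0.6}-\frac12<0.9$. Hence $J_1=1$ and $J_2<0.9$, so this allocation is optimal and has unequal peaks. Note also that $\dot\Omega_1$ is singular here, whereas the sign lemma \cite[Lemma~1]{pinto2021minimax} asserts that it is definite in steady state.

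\subsection{The Only Exception}
Let $J_0=\max_ig_i(p_i(1))$ be the cost of observing every target at all times. By the first part of Prop.~\ref{prop:gain}, every allocation has $J\ge J_0$. The example attains this bound, and we now show that every counterexample with a monotone norm and continuous weights must do so.

For this purpose only, we use the convergence theorem for periodic Riccati equations, in the form given in \cite[Prop.~2 and its proof]{pinto2022multi}: \emph{if $(A,H)$ is detectable, $Q\succ0$, and the pattern equals $1$ on some interval, then \eqref{eq:riccati} has a $T$-periodic solution that attracts every solution with a positive definite initial value.} By \eqref{eq:lower}, it attracts those with a positive semidefinite initial value too, and it is positive definite.

\begin{proposition}
    \label{prop:general}
    Let Assumptions \ref{as:detectable}--\ref{as:monotone} hold and fix $\mathcal{Y}$. An optimal allocation with cost $J^*>J_0$ has $J_1=\dots=J_M$.
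\end{proposition}
\begin{proof}
    Assumption \ref{as:strict} entered the proof of Prop.~\ref{prop:main} only to give $J_{y_l}<J^*$ after the exchange, when $y_l\ne y_k$. Let $\eta\le\tilde\eta$ be the old and new patterns of that target. It suffices to show that $p(\tilde\eta)=p(\eta)$ implies $p(\tilde\eta)\le p(1)$, since then $J_{y_l}\le J_0<J^*$.

    Let $X$, $Y$ and $P$ be the periodic solutions, defined on $\mathbb{R}$, for $\eta$, $\tilde\eta$ and $1$. Then $D=X-Y\succeq0$. We claim that
    \begin{equation}
        \label{eq:kernel}
        D(t)v=0\quad\Longrightarrow\quad X(t)v=P(t)v.
    \end{equation}
    With $\Phi$ as in Lemma \ref{lem:compare} for $\rho=1$, put $\xi(r)=\Phi(t,r)'v$ and $q=X\xi$. Differentiation gives the linear system
    \begin{equation}
        \label{eq:pair}
        \dot\xi=-A'\xi+\tilde\eta Gq,\quad \dot q=Aq+Q\xi+(\tilde\eta-\eta)XGq.
    \end{equation}
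    By \eqref{eq:compare}, $\int_{t-T}^t(\tilde\eta-\eta)q'Gq\,dr=0$, so $Gq=0$ on some interval. There $(\xi,q)$ agrees with a solution of $\dot\xi=-A'\xi$, $\dot q=Aq+Q\xi$. That solution is analytic, so it has $Gq\equiv0$ and solves \eqref{eq:pair} on all of $\mathbb{R}$. By uniqueness, it equals $(\xi,q)$ everywhere.

    Now let $Z_n$ solve \eqref{eq:riccati} for the pattern $1$, with $Z_n(t-nT)=X(t)$. Since $Gq\equiv0$, the vector $e=q-Z_n\xi$ satisfies $\dot e=(A-Z_nG)e$. It vanishes at $t-nT$, and hence at $t$. Thus $X(t)v=Z_n(t)v\to P(t)v$ as $n\to\infty$, proving \eqref{eq:kernel}.

    Suppose that $p(\tilde\eta)=p(\eta)$, and evaluate all matrices at a time that maximizes $\norm{Y}$. Take a supporting functional of the norm at $Y$, that is, a symmetric $\Gamma$ with $\tr\Gamma Y=\norm{Y}$ and $\tr\Gamma Z\le\norm{Z}$ for all symmetric $Z$. Since $Y\succ0$ and the norm is monotone, taking $Z=Y-\delta vv'$ with small $\delta>0$ shows that $\Gamma\succeq0$. Taking $Z=X$ gives $\tr\Gamma D\le0$, so $D\Gamma=0$. By \eqref{eq:kernel}, $Y\Gamma=X\Gamma=P\Gamma$, and therefore $p(\tilde\eta)=\tr\Gamma P\le\norm{P}\le p(1)$.
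\end{proof}

\section{CONCLUSION AND FUTURE WORK}
\label{sec:conclusion}
Under Assumptions \ref{as:detectable}--\ref{as:strict}, the equality of the optimal peaks follows from one comparison inequality and an exchange of time between consecutive visits. Without Assumption \ref{as:strict}, it still holds unless the agent matches the cost of permanent observation. The exchange never alters the period, so it gives no information on how to choose the period or the visiting sequence. It would be interesting to know whether equally elementary comparisons can guide those choices.

\end{document}
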